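\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{times}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Area}{\mathrm{Area}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\title{Bounding the Higher Eigenvalues of Graphs and Surfaces\\ by Twisted Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the spectrum of a \textit{twisted Laplacian}, in which each edge carries a sign or a complex phase, controls the spectrum of the ordinary Laplacian. The largest eigenvalues of a graph, which detect its dense bipartite-like subgraphs, arise when all signs are $-1$. For arbitrary phases, we show that a twisted eigenvalue $\eta$ of multiplicity $k+1$ forces $\lambda_k\leq 2\eta(2-\eta)$, which is sharp for every $k$. Applied to holomorphic sections, the same argument gives
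$$\lambda_k(\Sigma)\cdot\Area(\Sigma)\leq 8\pi(k+\gamma)$$
for every closed orientable surface $\Sigma$ of genus $\gamma$ and every $k$. The coefficient of $k$ is optimal in every conformal class, and a refined form of the bound contains the inequalities of Hersch, of Yang and Yau, and of Karpukhin, Nadirashvili, Penskoi and Polterovich. From it we extend the Spielman--Teng bound for planar graphs, with the same leading constant, to all eigenvalues and all genera. Finally, we give an additive comparison between the $k$th largest and the $k$th smallest eigenvalue of a graph.
\end{abstract}

\section{Introduction}
We study the relation between the ordinary and the twisted spectra of a graph. Let $G=(V,E)$ be an undirected weighted graph with adjacency matrix $A$ and degree matrix $D$, and let $0=\lambda_0\leq\cdots\leq\lambda_{n-1}\leq 2$ be the eigenvalues of its normalized Laplacian $\LL$. A \textit{twist} $\sigma$ assigns to each directed edge a complex number $\sigma_{uv}$ of modulus one, with $\sigma_{vu}=\overline{\sigma_{uv}}$. The twisted (or magnetic) Laplacian is
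\begin{equation}
\LL^\sigma:=I-D^{-1/2}A^\sigma D^{-1/2},\qquad A^\sigma_{uv}:=\sigma_{uv}A_{uv}.\label{def:twist}
\end{equation}
For $\sigma\equiv-1$, its $k$th smallest eigenvalue is $2-\lambda_{n-k}$.

This special case measures how bipartite the graph is. Trevisan~\cite{Tre12} related $2-\lambda_{n-1}$ to the \textit{bipartiteness ratio}. Li and Peng~\cite{LP13} showed that some set of volume $O(\vol(G)/k^{1-\epsilon})$ has bipartiteness ratio $O(\sqrt{\epsilon^{-1}(2-\lambda_{n-k})\log_kn})$. Their bound has the same shape as the conductance bound of Arora, Barak and Steurer~\cite{ABS10}, with the $k$th largest eigenvalue playing the role of the $k$th smallest. A set with small bipartiteness ratio also has small conductance, so the two ends of the spectrum cannot be independent. Passing through sets loses a square root and a factor depending on $k$. We would like a direct comparison with the best possible constant.

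There is a second reason to want such a comparison, and to allow complex phases in it. On a surface, a suitable twist has a lowest eigenvalue that depends only on the area and the total twist, and topology forces this eigenvalue to have large multiplicity. A sharp comparison would then bound the ordinary eigenvalues of \textit{every} surface, and of every graph drawn on it. The best constant in such a bound is the quantitative form of a problem of Yau~\cite{Yau82}.

\subsection{Our Results}
We first give the sharp comparison for a multiple eigenvalue of an arbitrary twist.

\begin{theorem}\label{thm:twist}
Let $\sigma$ be any twist of $G$ and let $k\geq1$. If $\eta$ is an eigenvalue of $\LL^\sigma$ of multiplicity at least $k+1$, then
$$\lambda_k\leq 2\eta(2-\eta)\leq 4\eta.$$
For every $k$, there are $G$, $\sigma$ and arbitrarily small $\eta>0$ for which the first inequality is an equality.
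\end{theorem}

Our main theorem comes from running the same proof on a surface. We write $0=\lambda_0(\Sigma)<\lambda_1(\Sigma)\leq\cdots$ for the eigenvalues of the Laplace--Beltrami operator $-\Delta$ of $\Sigma$.

\begin{theorem}\label{thm:surface}
Let $\Sigma$ be a closed connected orientable Riemannian surface of genus $\gamma$, let $k\geq1$, and let $r=k+\gamma-\lfloor\gamma/(k+1)\rfloor$. Then
$$\lambda_k(\Sigma)\cdot\Area(\Sigma)\leq 8\pi r\leq 8\pi(k+\gamma).$$
More generally, if $W$ is a smooth real function with $\int_\Sigma W\,dA\geq 8\pi r$, then $-\Delta-W$ has at least $k+1$ nonpositive eigenvalues.
\end{theorem}

For $k=1$ this is the bound $8\pi\lfloor(\gamma+3)/2\rfloor$ of Hersch, Yang and Yau~\cite{Her70,YY80}. For $\gamma=0$ it is the sharp bound $8\pi k$ of Karpukhin, Nadirashvili, Penskoi and Polterovich~\cite{KNPP21}, of which we obtain a short proof. In positive genus, the best upper bounds known to us for general $k$ are $8\pi k\lfloor(\gamma+3)/2\rfloor$~\cite{KNPP22} and $O(k+\gamma)$ with non-sharp constants~\cite{Has11}.

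The coefficient $8\pi$ of $k$ is optimal on every surface. Let $\Lambda_k$ be the supremum of $\lambda_k\cdot\Area$ over the metrics in a fixed conformal class. Colbois and El Soufi~\cite{CE03} proved that $\Lambda_1\geq8\pi$ and $\Lambda_{k+1}\geq\Lambda_k+8\pi$. Together with Theorem~\ref{thm:surface}, this determines $\Lambda_k$ up to an error that does not grow with $k$.

\begin{corollary}
For every conformal class on a closed connected orientable surface of genus $\gamma$,
$$8\pi k\leq\Lambda_k\leq 8\pi k+8\pi\gamma\qquad\text{for all $k\geq1$}.$$
The sequence $\Lambda_k-8\pi k$ is nondecreasing and convergent, and $\Lambda_{k+1}-\Lambda_k\to8\pi$.
\end{corollary}

Going back from surfaces to graphs, we obtain the following bound.

\begin{theorem}\label{thm:genus}
Let $G$ be a connected simple unweighted graph with $n$ vertices and maximum degree $d_{\max}$ that embeds in the orientable surface of genus $\gamma$. Let $0=\mu_0\leq\mu_1\leq\cdots$ be the eigenvalues of $D-A$. If $k\geq1$ and $n>4(k+\gamma)$, then
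$$\mu_k\leq\frac{8\,d_{\max}\,(k+\gamma)}{n-4(k+\gamma)}.$$
\end{theorem}

For $k=1$ and $\gamma=0$, this matches to first order the bound $8d_{\max}/n$ of Spielman and Teng~\cite{ST07}.

Finally, for $\sigma\equiv-1$ we give a comparison that needs no multiplicity and has only an additive error. Its hypothesis is that a vector solution of the Max Cut relaxation loses at most $\theta$ at each vertex.

\begin{theorem}\label{thm:pair}
Suppose there are real unit vectors $(F_v)_{v\in V}$ with $\sum_uA_{uv}(1+\ip{F_u}{F_v})\leq\theta d(v)$ for every $v$. Then for every $1\leq k\leq n$,
$$\Big|\sqrt{2-\lambda_{n-k}}-\sqrt{\lambda_{k-1}}\Big|\leq\sqrt\theta.$$
If $G$ is vertex-transitive, one can take $\theta=2-\lambda_{n-1}$.
\end{theorem}

Thus in a vertex-transitive graph, a single eigenvalue close to $2$ makes the entire spectrum nearly symmetric, eigenvalue by eigenvalue.

We remark on what is not proved here. For complex phases, we do not know whether the sharp constant $4$ of Theorem~\ref{thm:twist} persists when the $k+1$ twisted eigenvalues are only assumed to be at most $\eta$. We do not treat non-orientable surfaces. The dependence on $\gamma$ in Theorem~\ref{thm:surface} is not optimal in general: for $k=1$ and large $\gamma$, better bounds are known~\cite{KV22}.

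\subsection{Our Techniques}
A twisted eigenvector is not a useful test vector for $\LL$, since its phases follow the twist. Its absolute value can be used, but absolute values cannot be made orthogonal to the constant vector. We take instead a \textit{pair} $p_1,p_2$ of eigenvectors and form the three real vectors
$$|p_1|^2-|p_2|^2,\qquad 2\re(p_1\overline{p_2}),\qquad 2\operatorname{Im}(p_1\overline{p_2}),$$
in which the phases cancel. This is the Hopf map, applied at each vertex. If $p_1$ and $p_2$ have the same eigenvalue $\eta$, then the three vectors together have Rayleigh quotient at most $4\eta$ (see Lemma~\ref{lemma:upper}).

The difficulty is to make all three vectors orthogonal to the first $k$ eigenvectors of $\LL$, using an eigenspace of dimension only $k+1$. For $k=1$, this is the role of Hersch's center of mass argument. For general $k$ we use a \textit{potential function} $J$, the total squared violation of the orthogonality conditions. By counting dimensions over the quaternions, we find at every pair four directions in which the violation has no first-order change, and whose second-order changes add up to zero. Moving in these directions increases the norm of the pair at no cost in $J$. So the minimum of $J$ on the unit sphere is zero (see Lemma~\ref{lemma:balance}). The argument resembles the minimum modulus proof of the fundamental theorem of algebra.

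On a surface, the eigenspace is replaced by the holomorphic sections of a line bundle, and the Riemann--Roch theorem supplies the multiplicity. The proof does not use extremal metrics or harmonic maps. Theorem~\ref{thm:pair} uses a linear test map, built from anticommuting matrices.

\subsection{Related Works}
Liu~\cite{Liu15} proved higher-order Cheeger inequalities for the largest eigenvalues, and Lange, Liu, Peyerimhoff and Post~\cite{LLPP15} proved them for magnetic Laplacians. Gallot and Meyer~\cite{GM88} compared twisted and ordinary spectra on manifolds, with a loss in both the index and the eigenvalue. Buhai, Hua, Steurer and V\'ari-Kakas~\cite{BHSV25} bounded the number of large negative eigenvalues of a graph by a constant times the number of large positive ones. Ding, Hu, Liu and Zhou~\cite{DHLZ26} compared the lower and upper spectral gaps of nonnegative symmetric matrices with the sharp factor $4$. We therefore claim Theorem~\ref{thm:twist} as new only for complex phases, which are what the application to surfaces needs.

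Korevaar~\cite{Kor93} answered Yau's question with the bound $O((\gamma+1)k)$, and Hassannezhad~\cite{Has11} improved it to $O(k+\gamma)$. Grigor'yan, Nadirashvili and Sire~\cite{GNS16} gave a lower bound, with an unspecified constant, for the number of negative eigenvalues of $-\Delta-W$. The sharp bound on the sphere was proved in~\cite{KNPP21} through the existence theory of maximal metrics and index estimates for harmonic maps. The use of meromorphic functions as test maps goes back to Yang and Yau~\cite{YY80}, and the view of holomorphic sections as a degenerate magnetic eigenspace to Aharonov and Casher~\cite{AC79}.

For graphs of bounded genus, Kelner, Lee, Price and Teng~\cite{KLPT11} bounded the higher eigenvalues by flow methods. Amini and Cohen-Steiner~\cite{ACS18} obtained $\mu_k=O(d_{\max}(k+\gamma)/n)$ by transferring bounds from surfaces to graphs. We follow their strategy, with a transfer that keeps the constant.

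Lemma~\ref{lemma:balance} is a Radon theorem for Hermitian forms. When one of the forms is positive definite, it gives a plane on which all the forms are proportional. Knill, Laflamme and Viola~\cite{KLV00} find such a plane when the dimension is quadratic in $k$, and the case $k=3$ follows from a theorem of Li, Poon and Sze~\cite{LPS09}. To our knowledge, the optimal dimension $k+1$ for all $k$ is new. The encoding of unit vectors by anticommuting matrices in Section~\ref{sec:pair} is the one used by Tsirelson~\cite{Tsi87}.

\section{Preliminaries}
Graphs are finite and have no loops or isolated vertices. We write $d(v)=\sum_uA_{uv}$, and a sum over $u\sim v$ counts each edge once. For a nonzero map $y$ from $V$ to a Euclidean space, let
$$R_\pm(y):=\frac{\sum_{u\sim v}A_{uv}|y(u)\pm y(v)|^2}{\sum_vd(v)|y(v)|^2}.$$
Let $f_0,\dots,f_{n-1}$ be real eigenvectors of $I-D^{-1}A$ for $\lambda_0,\dots,\lambda_{n-1}$, orthogonal with respect to $D$. By the variational principle,
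\begin{equation}
\sum_vd(v)f_j(v)y(v)=0\ \text{ for all } j<k\qquad\Longrightarrow\qquad R_-(y)\geq\lambda_k.\label{eqn:variational}
\end{equation}
Hermitian forms and inner products are linear in the first argument. A Hermitian form need not be definite.

\begin{definition}(Hopf map)
For $a=(a_1,a_2)\in\C^2$, let
$$h(a):=\big(|a_1|^2-|a_2|^2,\ 2a_1\overline{a_2}\big)\in\R\times\C=\R^3.$$
\end{definition}

\begin{fact}\label{fact:hopf}
For all $a,b\in\C^2$ and $c\in\C$,
\begin{enumerate}
\item $h(ca)=|c|^2h(a)$ and $|h(a)|=|a|^2$;
\item $|h(a)-h(b)|^2\leq(|a|^2+|b|^2)^2-(2\re\ip ab)^2=|a+b|^2|a-b|^2$. In particular, the derivative of $h$ at $a$ has operator norm at most $2|a|$.
\end{enumerate}
\end{fact}
\begin{proof}
Expanding gives $h(a)\cdot h(b)=2|\ip ab|^2-|a|^2|b|^2$. Hence $|h(a)|=|a|^2$ and $|h(a)-h(b)|^2=(|a|^2+|b|^2)^2-4|\ip ab|^2$. The rest is immediate.
\end{proof}

We use the following classical results. The second part is the Brill--Noether existence theorem of Kempf and of Kleiman and Laksov, see~\cite[Chapter~V]{ACGH85}.

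\begin{fact}\label{fact:sections}
Let $\Sigma$ be a compact connected Riemann surface of genus $\gamma$, and let $k,r\geq1$.
\begin{enumerate}
\item (Riemann--Roch.) Every holomorphic line bundle of degree $r$ on $\Sigma$ has at least $r-\gamma+1$ linearly independent holomorphic sections.
\item If $\gamma\geq(k+1)(\gamma-r+k)$, then some holomorphic line bundle of degree $r$ on $\Sigma$ has at least $k+1$ linearly independent holomorphic sections.
\end{enumerate}
\end{fact}

For a smooth map $u$ from a Riemann surface to a Euclidean space, $\DD(u):=\int|\nabla u|^2$ denotes the Dirichlet energy. It is the same for all metrics in the conformal class.

\section{A Sharp Comparison for Twisted Laplacians}
In this section, we introduce the potential function and show that its minimum is zero. We then bound the Rayleigh quotient of the Hopf map of two eigenvectors, and combine the two facts to prove Theorem~\ref{thm:twist}.

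\subsection{A Potential Function}
Let $X$ be a finite-dimensional complex vector space with Hermitian forms $H_1,\dots,H_k$. For a pair $P=(p_1,p_2)\in X^2$, define
$$\Phi_j(P):=\big(H_j(p_1,p_1)-H_j(p_2,p_2),\ 2H_j(p_1,p_2)\big)\in\R\times\C,\qquad J(P):=\sum_{j=1}^k|\Phi_j(P)|^2.$$

\begin{lemma}[Balancing Lemma]\label{lemma:balance}
If $\dim_\C X\geq k+1$, then there is a pair $P\neq(0,0)$ with $\Phi_j(P)=0$ for all $j$.
\end{lemma}

The dimension cannot be lowered, as the forms $H_j(p,p')=p(j)\overline{p'(j)}$ on $\C^k$ show.

\begin{proof}
Fix an inner product on $X$ and let $\norm P^2=\norm{p_1}^2+\norm{p_2}^2$. Let $P$ minimize $J$ on the unit sphere of $X^2$, and let $m=J(P)$. Since $J$ is homogeneous of degree four,
\begin{equation}
J(P')\geq m\norm{P'}^4\qquad\text{for all }P'\in X^2.\label{eqn:min}
\end{equation}
We show that $m=0$.

Consider the following equations in the unknown $Q=(q_1,q_2)\in X^2$:
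\begin{equation}
H_j(q_1,p_1)=H_j(p_2,q_2),\qquad H_j(q_1,p_2)=-H_j(p_1,q_2)\qquad(1\leq j\leq k).\label{eqn:kernel}
\end{equation}
These are $4k$ homogeneous real-linear equations in at least $4k+4$ real unknowns. So there is a solution $Q$ with $\norm Q=1$. For real $t$, the coefficient of $t$ in $\Phi_j(P+tQ)$ is
$$\Big(2\re\big[H_j(q_1,p_1)-H_j(p_2,q_2)\big],\ 2\big[H_j(q_1,p_2)+H_j(p_1,q_2)\big]\Big).$$
Therefore every solution of~(\ref{eqn:kernel}) satisfies
\begin{equation}
\Phi_j(P+tQ)=\Phi_j(P)+t^2\Phi_j(Q).\label{eqn:expand}
\end{equation}

The solutions of~(\ref{eqn:kernel}) are preserved by two operations.
\begin{itemize}
\item The map $(q_1,q_2)\mapsto(\ii q_1,-\ii q_2)$ multiplies both sides of each equation by $\ii$.
\item The map $(q_1,q_2)\mapsto(q_2,-q_1)$ turns the equations into $H_j(q_2,p_1)=-H_j(p_2,q_1)$ and $H_j(q_2,p_2)=H_j(p_1,q_1)$. These are equivalent to the complex conjugates of the second and the first equation in~(\ref{eqn:kernel}), respectively.
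\end{itemize}
We thus have four solutions of norm one:
$$Q^1=(q_1,q_2),\qquad Q^2=(\ii q_1,-\ii q_2),\qquad Q^3=(q_2,-q_1),\qquad Q^4=(\ii q_2,\ii q_1).$$
If $\Phi_j(Q^1)=(\alpha,\beta)$, then
$$\Phi_j(Q^2)=(\alpha,-\beta),\qquad\Phi_j(Q^3)=(-\alpha,-\overline\beta),\qquad\Phi_j(Q^4)=(-\alpha,\overline\beta).$$
Hence $\sum_{a=1}^4\Phi_j(Q^a)=0$ for every $j$. Replacing $Q^a$ by $-Q^a$ affects neither~(\ref{eqn:kernel}) nor $\Phi_j(Q^a)$. So we may assume that $\re\ip{P}{Q^a}\geq0$, and then $\norm{P+tQ^a}^2\geq1+t^2$ for $t>0$. By~(\ref{eqn:min}) and~(\ref{eqn:expand}),
\begin{eqnarray*}
4m(1+t^2)^2&\leq&\sum_{a=1}^4J(P+tQ^a)\\
&=&4m+2t^2\sum_j\Phi_j(P)\cdot\sum_{a=1}^4\Phi_j(Q^a)+t^4\sum_{a=1}^4J(Q^a)\\
&=&4m+t^4\sum_{a=1}^4J(Q^a).
\end{eqnarray*}
Thus $8m\leq t^2\sum_aJ(Q^a)$ for all $t>0$, which gives $m=0$.
\end{proof}

\subsection{An Upper Bound for the Rayleigh Quotient}
The eigenspace of $\LL^\sigma$ for $\eta$ is the image under $D^{1/2}$ of
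$$X_\eta:=\{p\in\C^V:A^\sigma p=(1-\eta)Dp\}.$$
We view a pair $P\in X_\eta^2$ as a map $V\to\C^2$.

\begin{lemma}\label{lemma:upper}
If $P\in X_\eta^2$ is nonzero and $y(v)=h(P(v))$, then $R_-(y)\leq2\eta(2-\eta)$.
\end{lemma}
\begin{proof}
Let $N=\sum_vd(v)|y(v)|^2=\sum_vd(v)|P(v)|^4>0$. For an edge $u\sim v$, put
$$s_{uv}=|P(u)|^2+|P(v)|^2,\qquad t_{uv}=2\re\ip{\sigma_{uv}P(v)}{P(u)}.$$
Both are symmetric in $u$ and $v$. Since $h(\sigma_{uv}P(v))=y(v)$, Fact~\ref{fact:hopf} gives
$$|y(u)-y(v)|^2\leq s_{uv}^2-t_{uv}^2.$$
As $s_{uv}^2\leq2|P(u)|^4+2|P(v)|^4$, we have $\sum_{u\sim v}A_{uv}s_{uv}^2\leq2N$.

Now take the real inner product of the equation $\sum_vA_{uv}\sigma_{uv}P(v)=(1-\eta)d(u)P(u)$ with $|P(u)|^2P(u)$, and sum over $u$. This gives
$$\sum_{u\sim v}A_{uv}s_{uv}t_{uv}=2(1-\eta)N.$$
By the Cauchy--Schwarz inequality, $\sum_{u\sim v}A_{uv}t_{uv}^2\geq2(1-\eta)^2N$. Therefore,
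$$R_-(y)\leq2-2(1-\eta)^2=2\eta(2-\eta).\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twist}]
We have $\dim X_\eta\geq k+1$. Apply Lemma~\ref{lemma:balance} to the $k$ Hermitian forms
$$H_j(p,p')=\sum_vd(v)f_{j-1}(v)\,p(v)\overline{p'(v)}\qquad(1\leq j\leq k)$$
on $X_\eta$. For the resulting pair $P$ and $y=h\circ P$, we have $\sum_vd(v)f_{j-1}(v)y(v)=\Phi_j(P)=0$ for all $j$. By~(\ref{eqn:variational}) and Lemma~\ref{lemma:upper}, $\lambda_k\leq R_-(y)\leq2\eta(2-\eta)$.

For equality, let $\sigma\equiv-1$ and let $G$ consist of $c=\lceil(k+1)/2\rceil$ disjoint cycles of odd length $\ell$. Then $\eta=1-\cos(\pi/\ell)$ has multiplicity $2c\geq k+1$. Since $c\leq k<3c$, we have $\lambda_k=1-\cos(2\pi/\ell)=2\eta(2-\eta)$.
\end{proof}

\section{Higher Eigenvalues of Surfaces and Embedded Graphs}
We first prove a continuous version of Theorem~\ref{thm:twist}. It is stated for arbitrary linear constraints, so that it applies to both surfaces and graphs.

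\subsection{An Upper Bound for the Dirichlet Energy}
\begin{lemma}\label{lemma:surface}
Let $\Sigma$ be a compact connected Riemann surface that carries a holomorphic line bundle of degree $r$ with at least $k+1$ linearly independent holomorphic sections. Let $\nu$ be a smooth real $2$-form with $\int_\Sigma\nu=8\pi r$. Then for any real linear functionals $\ell_1,\dots,\ell_k$ on $C^\infty(\Sigma,\R)$, there is a nonzero $u\in C^\infty(\Sigma,\R)$ such that
$$\ell_1(u)=\cdots=\ell_k(u)=0\qquad\text{and}\qquad\DD(u)\leq\int_\Sigma u^2\,\nu.$$
\end{lemma}

\begin{proof}
We choose a metric on the bundle, then a pair of sections, and then estimate the energy of its Hopf map.

\begin{itemize}
\item (The metric.) Given a Hermitian metric on the bundle, write $e^{-\varphi}$ for the squared length of a local holomorphic frame. In a holomorphic coordinate $x_1+\ii x_2$, let $\Delta_0=\partial_1^2+\partial_2^2$. The curvature form $\frac12\Delta_0\varphi\,dx_1\wedge dx_2$ is independent of the frame and the coordinate, and its integral is $2\pi r$.

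Multiplying the metric by $e^{-\psi}$ adds $\frac12\Delta_0\psi\,dx_1\wedge dx_2$ to the curvature form. By the solvability of the Poisson equation, every smooth real $2$-form of integral zero arises in this way. So we can choose the metric such that
\begin{equation}
\nu=2\Delta_0\varphi\,dx_1\wedge dx_2.\label{eqn:curvature}
\end{equation}

\item (The pair.) Let $X$ be the space of holomorphic sections. For $p,p'\in X$, the pointwise inner product $\ip p{p'}$ is a smooth complex function on $\Sigma$. Extend each $\ell_j$ complex-linearly. Then $H_j(p,p'):=\ell_j(\ip p{p'})$ is a Hermitian form on $X$. Let $(p_1,p_2)$ be the pair given by Lemma~\ref{lemma:balance}, and define
$$Y:=\big(|p_1|^2-|p_2|^2,\ 2\ip{p_1}{p_2}\big),\qquad\rho:=|p_1|^2+|p_2|^2.$$
Both are smooth, and $|Y|=\rho$ is not identically zero. Each $\ell_j$ vanishes on each of the three real coordinates of $Y$.

\item (The energy.) We claim that in any holomorphic coordinate,
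\begin{equation}
|\partial_1Y|^2+|\partial_2Y|^2\leq2\rho\,\Delta_0\rho+2\rho^2\Delta_0\varphi.\label{eqn:pointwise}
\end{equation}
Both sides are independent of the frame. Fix a point. After multiplying the frame by the exponential of a complex affine function, we may assume that $\varphi$ and its gradient vanish at this point. In this frame, the pair is a holomorphic map $P$ to $\C^2$, and
$$Y=e^{-\varphi}h(P),\qquad\rho=e^{-\varphi}|P|^2.$$
Write $|\nabla P|^2=|\partial_1P|^2+|\partial_2P|^2$. At the chosen point, Fact~\ref{fact:hopf} bounds the left side of~(\ref{eqn:pointwise}) by $4|P|^2|\nabla P|^2$. Since $P$ is harmonic, at the same point we have
$$\Delta_0\rho=2|\nabla P|^2-|P|^2\Delta_0\varphi.$$
So the right side of~(\ref{eqn:pointwise}) equals $4|P|^2|\nabla P|^2$, which proves the claim.

Multiplied by $dx_1\wedge dx_2$, inequality~(\ref{eqn:pointwise}) compares globally defined $2$-forms. Integrating by parts and using~(\ref{eqn:curvature}), we get
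$$\DD(Y)\leq-2\DD(\rho)+\int_\Sigma\rho^2\nu\leq\int_\Sigma|Y|^2\nu.$$
\end{itemize}
Hence the sum of $\DD(u)-\int u^2\nu$ over the nonzero coordinates $u$ of $Y$ is at most zero. One of these coordinates is the required function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surface}]
The metric and an orientation make $\Sigma$ a Riemann surface. Since $\gamma-r+k=\lfloor\gamma/(k+1)\rfloor$, the second part of Fact~\ref{fact:sections} gives a line bundle of degree $r$ with $k+1$ linearly independent holomorphic sections. (For the weaker bound with $r=k+\gamma$, the first part suffices.)

Suppose that $\int W\,dA\geq8\pi r$. Choose a constant $c\geq0$ so that $\nu=(W-c)\,dA$ has integral $8\pi r$. Let $\ell_1,\dots,\ell_k$ be the $L^2$ inner products with the first $k$ eigenfunctions of $-\Delta-W$. Lemma~\ref{lemma:surface} gives a nonzero $u$ orthogonal to these eigenfunctions with $\DD(u)-\int Wu^2\,dA\leq0$. By the variational principle, the $(k+1)$st eigenvalue of $-\Delta-W$ is nonpositive.

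Taking $W$ to be the constant $8\pi r/\Area(\Sigma)$ gives $\lambda_k(\Sigma)\leq8\pi r/\Area(\Sigma)$.
\end{proof}

\subsection{From Surfaces to Graphs}
Let $G$ be as in Theorem~\ref{thm:genus}. The embedding gives a cyclic order of the edges at each vertex, from which we build a Riemann surface in the standard way. For each vertex $v$, take the flat half-infinite cylinder
$$C_v=(\R/d(v)\mathbb Z)\times[0,\infty),$$
with coordinates $(x,t)$. Divide its boundary into unit arcs, labeled by the edges at $v$ in their cyclic order. Glue the two arcs of each edge by an isometry that reverses the boundary orientation, and add one point at infinity to each cylinder.

The result $\Sigma$ is a closed connected oriented surface. Topologically, it is a thin neighborhood of $G$ with each boundary circle capped by a disc, so its genus is at most $\gamma$~\cite{MT01}. The metric is flat apart from finitely many cone points at the ends of the arcs. Its conformal structure extends over these points and over the points at infinity.

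For $u\in C^\infty(\Sigma,\R)$, let $\DD_v$ be the Dirichlet energy of $u$ on $C_v$, so that $\sum_v\DD_v=\DD(u)$. Let $y_v(t)$ and $\mathrm{Var}_v(t)$ be the mean and the variance of $u$ on the circle at height $t$ in $C_v$. Let $y_v=y_v(0)$.

\begin{lemma}\label{lemma:cylinder}
For every $u\in C^\infty(\Sigma,\R)$,
\begin{enumerate}
\item $\mathrm{Var}_v(t)\leq\DD_v/(2\pi)$ and $(y_v(t)-y_v)^2\leq t\,\DD_v$ for all $v\in V$ and $t\geq0$;
\item $\sum_{v\sim w}(y_v-y_w)^2\leq d_{\max}\DD(u)/\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item On $C_v$, write $u=\sum_{j\in\mathbb Z}c_j(t)e^{\ii\xi_jx}$ with $\xi_j=2\pi j/d(v)$. Then
$$\DD_v=d(v)\sum_j\int_0^\infty\big(|c_j'|^2+\xi_j^2|c_j|^2\big)\,dt.$$
For $j\neq0$, we have $c_j(t)\to0$ as $t\to\infty$, because $u$ is continuous at the point at infinity. Hence
$$|c_j(t)|^2\leq\int_0^\infty2|c_j||c_j'|\leq\frac{d(v)}{2\pi}\int_0^\infty\big(|c_j'|^2+\xi_j^2|c_j|^2\big).$$
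Summing over $j\neq0$ gives the first bound. The second follows from $y_v(t)=c_0(t)$, the Cauchy--Schwarz inequality and $d(v)\geq1$.

\item Let $a_e$ be the mean of $u$ on the arc of the edge $e$. The arcs have length one, so
$$\sum_{e\ni v}(a_e-y_v)^2\leq d(v)\mathrm{Var}_v(0)\leq\frac{d_{\max}}{2\pi}\DD_v.$$
For $e=vw$, we have $(y_v-y_w)^2\leq2(y_v-a_e)^2+2(y_w-a_e)^2$. Now sum over the edges.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:genus}]
Let $r=k+\gamma$. By the first part of Fact~\ref{fact:sections}, any line bundle of degree $r$ on $\Sigma$ has at least $k+1$ linearly independent holomorphic sections. Fix a small $\epsilon>0$ and a smooth probability density $\psi$ with compact support in $(0,\epsilon^2)$. On each $C_v$, let
$$\nu=\frac{8\pi r}{n}\cdot\frac{\psi(t)}{d(v)}\,dx\wedge dt.$$
This defines a smooth $2$-form on $\Sigma$ with integral $8\pi r$. Let $\ell_1(u),\dots,\ell_k(u)$ be the inner products of $y=(y_v)_{v\in V}$ with the first $k$ eigenvectors of $D-A$, and let $u$ be the function given by Lemma~\ref{lemma:surface}.

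By Lemma~\ref{lemma:cylinder}, for $t\leq\epsilon^2$ the mean of $u^2$ on the circle at height $t$ in $C_v$ is
$$y_v(t)^2+\mathrm{Var}_v(t)\leq(1+\epsilon)y_v^2+\Big(1+\frac1\epsilon\Big)\epsilon^2\DD_v+\frac{\DD_v}{2\pi}.$$
Inserting this in $\DD(u)\leq\int u^2\nu$ and rearranging, we get
$$\big(n-4r-8\pi r(\epsilon+\epsilon^2)\big)\DD(u)\leq8\pi r(1+\epsilon)\norm y_2^2.$$
For small $\epsilon$, the factor on the left is positive. If $y$ were zero, then $u$ would be constant and hence zero. So $y$ is a nonzero vector orthogonal to the first $k$ eigenvectors of $D-A$. By the second part of Lemma~\ref{lemma:cylinder},
$$\mu_k\leq\frac{\sum_{v\sim w}(y_v-y_w)^2}{\norm y_2^2}\leq\frac{8d_{\max}r(1+\epsilon)}{n-4r-8\pi r(\epsilon+\epsilon^2)}.$$
Letting $\epsilon\to0$ completes the proof.
\end{proof}

\section{An Additive Comparison for the $k$th Largest Eigenvalue}\label{sec:pair}
In a bipartite graph, multiplication by the $\pm1$ vector of the bipartition exchanges $R_+$ and $R_-$. We replace these signs by orthogonal matrices that depend linearly on the vectors $F_v$.

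Suppose that the $F_v$ lie in $\R^s$, and let $N=2^s$. Let $\Gamma_j$ be the Kronecker product of $j-1$ copies of $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$, one copy of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and $s-j$ copies of the $2\times2$ identity. The matrices $\Gamma_1,\dots,\Gamma_s$ are symmetric, they anticommute, and each squares to $I$. So for $x\in\R^s$, the matrix $\Gamma(x):=\sum_jx_j\Gamma_j$ satisfies $|\Gamma(x)g|=|x||g|$ for all $g\in\R^N$.

\begin{lemma}\label{lemma:clifford}
Under the hypothesis of Theorem~\ref{thm:pair}, let $g:V\to\R^N$ be nonzero and let $f(v)=\Gamma(F_v)g(v)$. Then
$$\sqrt{R_\pm(f)}\leq\sqrt{R_\mp(g)}+\sqrt\theta.$$
\end{lemma}
\begin{proof}
We have $|f(v)|=|g(v)|$ for all $v$, so the two denominators agree. By the linearity of $\Gamma$,
$$f(u)\pm f(v)=\tfrac12\Gamma(F_u-F_v)\big(g(u)\mp g(v)\big)+\tfrac12\Gamma(F_u+F_v)\big(g(u)\pm g(v)\big).$$
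The first term has norm at most $|g(u)\mp g(v)|$. The squared norm of the second is at most
$$\big(1+\ip{F_u}{F_v}\big)\big(|g(u)|^2+|g(v)|^2\big),$$
and the sum of these quantities over the edges, with weights $A_{uv}$, is at most $\theta\sum_vd(v)|g(v)|^2$. The lemma follows from Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
On maps $V\to\R^N$, the quotients $R_-$ and $R_+$ have the eigenvalues of $\LL$ and of $2I-\LL$, respectively, each repeated $N$ times. Their $(kN)$th smallest eigenvalues are therefore $\lambda_{k-1}$ and $2-\lambda_{n-k}$. The map $g\mapsto f$ is a linear bijection. So the Courant--Fischer theorem for subspaces of dimension $kN$, together with the two cases of Lemma~\ref{lemma:clifford}, gives the stated inequality.

Now let $G$ be vertex-transitive, with degree $d$. Take an orthonormal basis of the eigenspace of $\lambda_{n-1}$, and let $F_v$ list the values of the basis vectors at $v$. The projection onto this eigenspace commutes with the automorphisms of $G$, so all the $F_v$ have the same length. Scale them to be unit vectors. Since $\sum_uA_{uv}F_u=(1-\lambda_{n-1})dF_v$, we have
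$$\sum_uA_{uv}(1+\ip{F_u}{F_v})=(2-\lambda_{n-1})d$$
for every $v$. This completes the proof.
\end{proof}

\end{document}
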